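# On the Hardness of Predicting the Stability of Strategic Energy Storage Operation in Wholesale Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage firms that compete on price may never settle on their bids, and a price cap has been proposed as a remedy. However, no test is known that tells, for a general net load, which caps work. Here, we prove lower bounds on any such test in the two-firm game of Navon, Belikov, Orda and Levron, which has quadratic generation cost, lossless storage and alternating best responses on a grid of bids. A main result is that there is one fixed market in which it is PSPACE-hard to decide, from the cap and the bid increment, whether the bids converge from every opening. In the nonconvergent instances, play that opens at the cap makes one firm's bid jump by a factor of at least two in every round. In the same market, it is undecidable whether a given cap yields convergence for all sufficiently small increments in a fixed geometric sequence. The proof shows that the best responses can reproduce a broad class of piecewise affine maps exactly. The net loads are constructed for this purpose and have many peaks.

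## I. Introduction

As storage fleets grow, their owners gain influence over electricity prices. A regulator who sets the bidding rules would therefore like to know in advance whether the bids will settle.

When storage firms choose quantities and prices are linear, several models have a unique equilibrium [2]–[4]. Price competition under capacity limits is less well behaved, as Edgeworth observed [5]. For example, the authors of [6] characterize the generally mixed equilibrium of a storage duopoly that serves random imbalances.

The closest work to ours is that of Navon, Belikov, Orda and Levron [1]. In their game, each firm bids a price per unit of stored energy, and a system operator dispatches storage and conventional plants at least cost. They consider two firms whose bids are so high that storage only absorbs a single renewable surplus, and they give an explicit sufficient condition for the best responses to loop. In their simulations, lower caps make convergence more common. This raises two questions. Can their condition be extended to an exact test for general net loads? And does lowering the cap always help?

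Complex dynamics are known in other settings. Duopolies with suitably shaped reaction curves can be chaotic [7], and long-run best-response behavior is PSPACE-hard to predict in games with many players [8]. Piecewise affine maps can simulate machines [9], [10], and their iteration on finite grids gives PSPACE-hard problems [11], [12], as does rounded linear iteration in unbounded dimension [13]. From this literature we borrow the encoding of memory in the digits of a number and the use of rounding to compute. These results do not apply directly to the game of [1]. That game has two players who choose one number each, and both payoffs come from a single quadratic program. Only the net load and two capacities can be designed.

In this study, we show that this freedom suffices to simulate any Turing machine, and so we answer both questions in the negative. The cap supplies the input, and the bid increment determines the amount of memory. The contributions are as follows.

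- We construct a net load whose best responses reproduce a given piecewise affine map of an interval, provided that each piece is either constant, or increasing and mapped off itself (Theorem 1).
- We obtain one fixed two-firm market in which deciding convergence is PSPACE-hard. Thus no exact test runs in polynomial time unless P = PSPACE (Theorem 2 and Corollary 1).
- In the same market, no algorithm decides whether a cap gives convergence for all sufficiently small increments in a fixed geometric sequence. This needs no complexity assumption (Corollary 1).
- We give a market in which stable and unstable caps alternate arbitrarily often as the increment shrinks. With continuous bids and a random opening, we give one in which a firm bids high or low like a fair coin (Section IV).

These are worst-case results. Our markets have very long horizons and very unequal capacities, and the caps that we use lie close together. We make no claim about typical load profiles.

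Section II states the model and Section III contains the analysis. Section IV gives further examples, and Section V concludes.

## II. Problem Formulation

### A. System Model

We use the model of [1] with periods $k=0,\dots,K-1$ of unit length. It has the following components.

- **Net load.** This is a known signal $p_{L,k}$.
- **Conventional power plants.** They produce $p_{g,k}\ge p_{g,\min}$ at cost $\frac12p_{g,k}^2$.
- **Energy storage systems (ESS).** Firm $m\in\{1,2\}$ owns a lossless ESS of capacity $e_m$, which starts and ends empty. The power flowing into it is $p_{m,k}$, and its *throughput* is $q_m=\sum_k\max(p_{m,k},0)$.

A *market* is a choice of the rational data $(p_L,p_{g,\min},e_1,e_2)$.

### B. Power System Operator Optimization Problem

Given positive bids $x$ from firm 1 and $y$ from firm 2, the operator solves

$$
\begin{aligned}
\min\quad&\tfrac12\sum_k p_{g,k}^2+xq_1+yq_2\\
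\text{s.t.}\quad&p_{g,k}=p_{L,k}+p_{1,k}+p_{2,k}\ge p_{g,\min},\\
&0\le\sum_{j\le k}p_{m,j}\le e_m,\qquad \sum_{j=0}^{K-1}p_{m,j}=0 .
\end{aligned}\tag{1}
$$

If several dispatches are optimal, the operator chooses one by a fixed method. Our lower bounds hold for every such method.

### C. Energy Storage Firms' Optimization Problem

The firms anticipate the dispatch and maximize their profits $J_1=xq_1$ and $J_2=yq_2$. A *rule* is a pair $(\delta,c_{\max})$, where the cap $c_{\max}$ is a multiple of the increment $\delta$. It restricts the bids to the grid $\{\delta,2\delta,\dots,c_{\max}\}$.

### D. Game Model

One firm posts an opening bid. The firms then take turns playing best responses, choosing the lowest in case of a tie. A *round* consists of one move by each firm. We distinguish two outcomes.

- A rule is **stable** if play reaches a Nash equilibrium from every opening bid of either firm.
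- A rule is **$\rho$-unstable** if, when firm 2 opens at $c_{\max}$, every two consecutive bids of firm 1 differ by a factor of at least $\rho$.

## III. Formal Analysis

### A. Definitions

- We write $[t]_0^e=\min(\max(t,0),e)$.
- A *block* is a finite sequence of net loads. The *closing block* is $(0,-1,0,1)$.
- An *admissible map* $f$ consists of rational breakpoints $0=b_0<\dots<b_n=1$ and rational affine maps $f_i$ from $I_i=[b_{i-1},b_i]$ into $[0,1]$. Each $f_i$ is either constant, or increasing with $f_i(I_i)$ disjoint from the interior of $I_i$.
- We write $\beta_i$ for the slope of $f_i$, and $d$ for a common denominator of the slopes. We let $W$ be the least integer with $W\ge2$ and $W>\max_i\beta_i$.

### B. Assumptions

Every market below has $p_{g,\min}=0$, and its net load is a concatenation of blocks that ends with the closing block. Every other block is shifted by a constant, so that all of its loads exceed all later loads by more than $2(e_1+e_2)$.

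As in [1], the net load then has a single surplus window and equals $p_{g,\min}$ exactly twice. Adding a common constant to the net load and to $p_{g,\min}$ does not change the dispatch of storage.

### C. Dispatch in a Block

Lemmas 1–4 reduce problem (1) to explicit formulas.

**Lemma 1.** *Every optimal dispatch leaves both ESS empty at the end of each block, so it solves (1) in each block separately. Outside the closing block, the shift and the bound $p_{g,\min}$ can be ignored. In the closing block, $(q_1,q_2)=(1,0)$ if $x<y$ and $e_1\ge1$.*

*Proof.* Generation differs from the net load by at most $e_1+e_2$. Hence it is strictly higher in any block than in all later blocks, and it is positive outside the closing block.

Suppose that an ESS holds energy at the end of a block. Move a small part of its next discharge to the last period of that block. This is feasible, does not increase throughput, and strictly lowers the generation cost, which is a contradiction.

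Total generation in each block is therefore fixed, so a shift changes the cost by a constant. In the closing block, generation must be zero throughout. One unit must then be stored, and the cheaper firm stores it. ∎

**Lemma 2.** *Suppose that on an open set of bid pairs $c$, some optimal dispatch has a throughput vector $q(c)$ that is continuous in $c$. Then every optimal dispatch at $c$ has throughput vector $q(c)$.*

*Proof.* Let $q'$ belong to an optimal dispatch at $c$. Adding the optimality inequalities at $c$ and $c+\epsilon$ gives $\epsilon\cdot(q(c+\epsilon)-q')\le0$. Let $\epsilon\to0$ along both directions of each axis. ∎

From now on, $e_1=1$ and $e_2=P^2$, for an integer $P$ chosen below. The *plain block* $\mathsf A(t)$ has loads $(0,t)$.

**Lemma 3.** *In $\mathsf A(t)$, for all bids,*

$$q_1=[(t-x)/2-q_2]_0^{1},\qquad q_2=[(t-y)/2-q_1]_0^{e_2}.$$

*If $x<y$, then $q_1=[(t-x)/2]_0^1$ and $q_2=[(t-y)/2-1]_0^{e_2}$.*

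*Proof.* The cost is $\frac12(q_1+q_2)^2+\frac12(t-q_1-q_2)^2+xq_1+yq_2$, and the displayed equations are its optimality conditions. For $x<y$, the stated values satisfy them, and Lemma 2 applies. ∎

The next block makes each firm's throughput depend on its rival's bid. Let $D<P$ be an integer and put $\gamma=D/(D+1)$. Let $\theta D$ be an integer between $1$ and $D-2$, and let $0<t\le P/2$. The *coupling block* $\mathsf B(\theta,t)$ has $D+1$ periods, in this order:

- a valley of $\theta D$ periods with load $0$;
- one peak period with load $4P$;
- one dip with load $4P-3\theta P-t$;
- $D-\theta D-1$ further peak periods with load $4P$.

**Lemma 4.** *Let $0<x<y$ and $P/2<y<2P$. Put*

$$\psi=t+\theta(y-P),\quad \xi=[\gamma(\psi-x)]_0^1,\quad \xi'=\gamma\max(-\psi,0),\quad\zeta=\xi-\xi'.$$

*Then, in $\mathsf B(\theta,t)$,*

$$q_1=1+\xi,\qquad q_2=D\theta(1-\theta)(4P-y)-1-\theta\zeta.\tag{2}$$

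*Proof.* Let $\chi=\theta(4P-y)+\zeta/D$. Since $\xi'\le\theta P/2$, we have $\chi\ge\theta P\ge1$. Consider the following dispatch.

Firm 1 charges $1$ evenly over the valley and discharges it in the first peak period. It then charges $\xi$ in the dip and discharges it in the next period.

Firm 2 charges the amount $q_2$ in (2) evenly over the valley, and discharges $\xi'$ in the dip. In each peak period, it brings the total discharge up to $\chi$. Its discharges are nonnegative and sum to $(1-\theta)D\chi-1-\zeta=q_2$. Moreover $q_2\le DP+P\le e_2$, so the dispatch is feasible.

Generation equals $\lambda=4P-\chi$ in the peak periods, $\lambda-y$ in the valley, and $\lambda-\mu$ in the dip, where $\mu=\psi-\zeta/\gamma$. The definitions give $0\le\mu\le\max(\psi,0)\le y$. They also give $\xi=0$ if $\mu<x$, $\xi=1$ if $\mu>x$, and $\xi'=0$ if $\mu>0$.

Let $g_k$ denote this generation profile. By convexity of the generation cost, and since each schedule sums to zero, it suffices to show that each firm's schedule minimizes

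$$\sum_k\big((g_k-\lambda)p_{m,k}+c_m\max(p_{m,k},0)\big),\qquad (c_1,c_2)=(x,y).$$

For firm 2, every term is nonnegative because $-y\le g_k-\lambda\le0$, and our schedule makes every term zero. For firm 1, the valley contributes at least $x-y$, the dip at least $-\max(\mu-x,0)$, and the peak periods at least $0$. Our schedule attains all three bounds. Lemma 2 completes the proof. ∎

### D. Construction of the Market

Fix an admissible map, and fix *levels* $\ell_1<\dots<\ell_n$ that are positive multiples of $100$. Put $D=32Wnd$, so that $\gamma\ge64/65$. For each $i$, the market contains the following blocks.

| Name | Number | Block |
|---|---|---|
| Readers (only if $\beta_i>0$) | $8$ | $\mathsf B(\beta_i/W,\;X_i(f_i(0))+1/\gamma)$ |
| Writers | $12W^2$ | $\mathsf B(1/W,\;\ell_i)$ |
| Selectors | $32Wi(D+1)$ | $\mathsf B(1/D,\;\ell_i+\frac12)$ |
| Tuners | $8$ | $\mathsf A(\ell_i+1+\tau_i)$ |
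| Flatteners | $F_i$ | $\mathsf A(x_i^-+2)$ |
| Walls | $G_i$ | $\mathsf A(x_i^++2)$ |

It also contains $P^2$ *base blocks* $\mathsf A(t^*)$ and the closing block. We now fix the remaining symbols.

**Scales.** The *core* consists of all readers, writers, selectors and tuners, together with the closing block. Its number of periods, $R$, is already determined. For any bids, the core contributes at most $Re_m$ to $q_m$. Put

$$P=R\ell_n^2,\qquad\Pi=4P^3,\qquad\eta=P^{-5},$$

$$X_i(u)=\ell_i+\eta u/W,\qquad Y(v)=P+\eta v.$$

We call $\mathcal X_i=X_i([0,1])$ the $i$-th *band*, and write $C_i=[x_i^-,x_i^+]=X_i(f_i(I_i))\subseteq\mathcal X_i$. In the table, $f_i$ and $X_i$ are extended affinely, so that $f_i(0)\in[-W,1]$. The numbers $\tau_i\in[-\frac12,\frac12]$ are chosen in Lemma 7. All bids below lie in $(0,3P/2]$.

For $y=Y(v)$, the value of $\xi$ in a reader and in a writer of level $i$ is, respectively,

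$$\big[1-\gamma\big(x-X_i(f_i(v))\big)\big]_0^1\qquad\text{and}\qquad\big[\gamma\big(X_i(v)-x\big)\big]_0^1.\tag{3}$$

On $\mathcal X_i\times[P,P+\eta]$, the selectors and tuners of level $i$ are strictly inside their linear ranges. If $x\in\mathcal X_i$ and $|y-P|\le1$, every block of another level has constant $q_1$.

**Base blocks.** Let $n_0\le R$ be the number of coupling blocks, and let $\sigma_0\le R/4$ be the sum of $D\theta(1-\theta)$ over them. Put

$$t^*=2P+2+2(10P-2\sigma_0P+n_0)/P^2\in[2P,2P+3].$$

**Flatteners.** On $C_i\times Y(I_i)$, the argument of the writer's expression in (3) does not change sign, because $f_i(I_i)$ avoids the interior of $I_i$. Hence the writers, selectors and tuners contribute a constant $-m_i\in[-R,0]$ to $\partial_xq_1$ there. If $\beta_i=0$, then $C_i$ is a point, and we put $m_i=0$. Let $F_i$ be the integer with

$$\tfrac{15}4\le\Pi/\ell_i^2-m_i-F_i/2<\tfrac{17}4.\tag{4}$$

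Since $\Pi/\ell_i^2\ge4P^2R$, we have $0<F_i\le2\Pi/\ell_i^2$.

**Walls.** Write $N_i=\sum_{j\ge i}(F_j+G_j)$ and $N_{n+1}=0$. The total throughput $q_1(\ell_i,P)$ equals $P^2+N_i$ plus the contribution of the core. Choose the integers $N_i$, and thereby the $G_i$, so that

$$q_1(\ell_i,P)=\Pi/\ell_i+\epsilon_i+4\tau_i,\qquad0\le\epsilon_i<1,\tag{5}$$

where $4\tau_i$ is the effect of the tuners of level $i$.

For $i<n$, we have $1/\ell_i-1/\ell_{i+1}\ge50/\ell_i^2$, and so $N_i-N_{i+1}\ge50\Pi/\ell_i^2-R-1$. Also $N_n\ge\Pi/(2\ell_n)\ge50\Pi/\ell_n^2$. Therefore

$$G_i\ge40\Pi/\ell_i^2,\qquad N_1\le P^3/25.\tag{6}$$

In particular, the market has at most $P^3$ blocks, and $q_1\le P^3$.

### E. Realization Theorem

Lemmas 5–7 determine the best responses. Derivative bounds are understood to hold wherever the continuous, piecewise polynomial functions involved are differentiable.

**Lemma 5.** *For every $x$ and every $y\le P/2$, we have $J_2(x,y)<J_2(x,P)$. If $x=X_i(u)$ with $u\in[0,1]$, then $J_2(x,\cdot)$ strictly increases on $(P/2,Y(u)]$ and strictly decreases on $[Y(u),3P/2]$.*

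*Proof.* By Lemma 3, the base blocks give $J_2(x,P)\ge P^3(P/2-1)\ge0.49P^4$. For $y\le P/2$, the profit has three parts.

- The base blocks pay at most $P^2y(t^*-y)/2\le0.38P^4$.
- The core pays at most $RP^3/2\le0.01P^4$.
- Each flattener or wall pays at most $(\ell_n+3)^2/8\le P/4$. By (6), together they pay at most $0.01P^4$.

This proves the first claim.

Now let $x=X_i(u)$ and $y>P/2$, and put $\sigma=P^2/2+\sigma_0$. Only base and coupling blocks contribute to $q_2$. By (2) and the choice of $t^*$,

$$q_2=(2\sigma+10)P-\sigma y-\sum\theta\zeta,$$

where the sum is over coupling blocks. Thus

$$\frac{\partial_yJ_2}{y}=10+(2\sigma+10)\frac{P-y}{y}-\frac1y\sum\theta\zeta-\sum\theta\,\partial_y\zeta.\tag{7}$$

If $|y-P|\ge1$, the second term has magnitude at least $2P/3$. The others total at most $10+2R$, since $|\zeta|\le y$ and $0\le\partial_y\zeta\le1$. So (7) has the sign of $P-y$.

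If $|y-P|<1$, then $\zeta=\xi$, and the third term lies in $(-\frac12,0]$. Only level $i$ contributes to the last sum. Its readers contribute between $0$ and $8$, and its selectors contribute $32Wi/D\le1$. Its writers have $\xi=[\gamma(y-Y(u))/W]_0^1$. They contribute $0$ for $y<Y(u)$, and $12\gamma>11$ for $y>Y(u)$.

For $y<Y(u)$, the second term exceeds $-\frac12$, so (7) is positive. For $y>Y(u)$, the second term is negative, so (7) is below $10-11$. ∎

**Lemma 6.** *Let $y>P/2$. The slope of $J_1(\cdot,y)$ is at least $P^2/2$ on $(0,x_1^-)$ and on each $(x_i^++2,x_{i+1}^-)$. It is at most $-P^2/2$ on each $(x_i^+,x_i^++2)$. For $x\ge x_n^++2$, we have $J_1(x,y)<J_1(\ell_1,y)$. Consequently, every bid outside the bands is strictly worse than an endpoint of some band.*

*Proof.* On intervals of the first kind, the flatteners and walls have constant throughput. Hence

$$\partial_xJ_1\ge q_1-xR\ge P^2-(\ell_n+3)R\ge P^2/2.$$

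On $(x_i^+,x_i^++2)$, (5) gives $q_1\le\Pi/\ell_i+1+R\le2\Pi/\ell_i$. By (6),

$$\partial_xJ_1\le q_1-xG_i/2\le-18\Pi/\ell_i\le-P^2/2.$$

For $x\ge x_n^++2$, Lemma 3 shows that flatteners and walls give firm 1 nothing, whichever firm is cheaper. So $J_1\le\frac32P(P^2+R)<2P^3$. On the other hand, (5) gives $J_1(\ell_1,y)\ge\Pi-\ell_1R\ge3P^3$. ∎

For $v\in[0,1]$, let $U_i(v)$ be the maximum of $J_1(x,Y(v))$ over $x\in\mathcal X_i$.

**Lemma 7.** *The numbers $\tau_i$ can be chosen so that the following hold.*

*(a) Let $v\in I_i$ and $x^*=X_i(f_i(v))$. On $\mathcal X_i$, the slope of $J_1(\cdot,Y(v))$ is at least $3\ell_i$ to the left of $x^*$ and at most $-3\ell_i$ to its right. On $C_i$, its magnitude is at most $5\ell_i$.*

*(b) For $i<n$, the function $U_{i+1}-U_i$ vanishes at $b_i$ and has slope at least $16W\ell_{i+1}\eta$ on $[0,1]$.*

*Proof.* Each block's $q_1$ is $1$-Lipschitz in each bid on $\Omega_i=\mathcal X_i\times[P,P+\eta]$. Hence $J_1$ varies on $\Omega_i$ by at most $3P^4\eta\le1/n$. By (5), $|J_1-\Pi|\le3\ell_i+1$ on $\Omega_i$ for any choice of the $\tau_j$. Since $q_1/x=J_1/x^2$, it follows that $|q_1/x-\Pi/\ell_i^2|<\frac14$ there.

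For $v\in I_i$ and $x$ inside $C_i$, (3) gives

$$\frac{\partial_xJ_1}{x}=\frac{q_1}{x}-m_i-\frac{F_i}2-8\gamma\cdot\mathbf 1\{x>x^*\}.$$

By (4), this lies in $(3.5,4.5)$ for $x<x^*$ and in $(-4.5,-3.3)$ for $x>x^*$. Lemma 6 covers the rest of the band. This proves (a).

On $\Omega_i$, the selectors contribute exactly $32Wi$ to $\partial_yq_1$. The readers and writers contribute between $0$ and $8+12W\le16W$. Taking a maximum over $x$ preserves bounds on slopes in $v$. So the slope of $U_i$ lies between $32Wi\ell_i\eta$ and $(32Wi+16W)(\ell_i+1)\eta$. This gives the slope bound in (b).

It remains to match the values at the breakpoints. By (a), $U_i(b_{i-1})=J_1(x_i^-,Y(b_{i-1}))$. This is affine in $\tau_i$ and independent of the other $\tau_j$. By (5), it is below $\Pi-1$ at $\tau_i=-\frac12$ and above $\Pi+1$ at $\tau_i=\frac12$.

Choose $\tau_1$ so that $U_1(0)=\Pi$. Each $U_i$ varies by at most $1/n$, so inductively $|U_i(b_i)-\Pi|\le i/n\le1$. We can therefore choose $\tau_{i+1}$ so that $U_{i+1}(b_i)=U_i(b_i)$. ∎

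**Theorem 1.** *Given an admissible map and levels, the market above can be computed in time polynomial in $n,\ell_n,W,d$ and the bit length of the map. For every cap $c_{\max}\in[P,3P/2]$, it has the following properties.*

*(a) Let bids range over $(0,c_{\max}]$. For $u\in[0,1]$, the unique best response to $X_i(u)$ is $\min(Y(u),c_{\max})$. For $v\in[0,1]$ with $Y(v)\le c_{\max}$, the best responses to $Y(v)$ are exactly the bids $X_i(f_i(v))$ with $v\in I_i$.*

*(b) Let $1/h$ be a positive integer, and restrict bids to the grid with $\delta=\eta h/W$, where $\delta$ divides $c_{\max}$. From any opening, within four responses firm 2 bids $\min(Y(u),c_{\max})$ for some $u\in h\mathbb Z\cap[0,1]$.*

*(c) On that grid, suppose that $v\in I_i$ is at distance at least $h/3$ from $b_1,\dots,b_{n-1}$, and that $Y(v)\le c_{\max}$. If $u\in h\mathbb Z\cap f_i(I_i)$ and $|u-f_i(v)|\le h/3$, then $X_i(u)$ is the unique best response to $Y(v)$.*

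*Proof.* The number of periods is $O(P^3)$, and $P$ is polynomial in the stated parameters. The $\tau_i$ solve a triangular linear system with rational coefficients of polynomial length. This gives the running time.

(a) The first claim follows from Lemma 5. By Lemma 6, firm 1 maximizes its profit within a band. By Lemma 7(b), $U_i(v)$ is maximal among $U_1(v),\dots,U_n(v)$ exactly when $v\in I_i$. Lemma 7(a) locates the maximum within that band.

(b) The grid contains $P$ and the endpoints of all bands. By Lemma 5, the first response of firm 2 exceeds $P/2$. By Lemma 6, firm 1 answers with a grid point of a band, which is $X_i(u)$ for some $u\in h\mathbb Z$. Firm 2 then bids $\min(Y(u),c_{\max})$, which is on the grid.

(c) We measure losses relative to $U_i(v)$. By Lemma 7(a), the bid $X_i(u)$ loses at most $5\ell_i\delta/3$, while every other grid point of $\mathcal X_i$ loses at least $3\ell_i\cdot2\delta/3=2\ell_i\delta$. By Lemma 7(b), every bid in another band loses at least $16W\ell_i\eta h/3>2\ell_i\delta$. Lemma 6 excludes the remaining bids. ∎

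Thus firm 2's bid stores a number $v$. Firm 1 applies $f$ to it and rounds the result, and firm 2 copies the result back, subject to the cap. The level at which firm 1 bids reveals the piece that contains $v$.

### F. Hardness Theorem

A *register machine* has finitely many states $z$, a start state, an output bit $o(z)$ for each state, and a register of $s$ bits. In one step, it removes the leading bit $j$ of the register and appends $o(z)$ at the other end. Depending on $(z,j)$, it then moves to a new state, accepts, or rejects. It is *total for $s$* if it reaches a verdict from every state and every $s$-bit register. We identify a register with the integer $r\in[0,2^s)$ that it spells.

**Lemma 8.** *Given a register machine and an integer $\rho\ge2$, one can compute a market and positive rationals $\delta_0,c_0$ in time polynomial in $\rho$ and the number of states, with the following property. Put $\phi=(1+o(\mathrm{start}))/3$ and*

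$$\delta=\delta_02^{-s},\qquad c_{\max}=c_0+3\delta_0(r+\phi)2^{-s}.\tag{8}$$

*Let $s\ge2$ be even, and let the machine be total for $s$. Then this rule is stable if the machine accepts the register $r$ from its start state, and it is $\rho$-unstable otherwise.*

*Proof.* We first normalize the machine. Add a parity bit to the state, a fresh copy of the start state, and two states that delay a verdict by one step. The states then split into a lower and an upper class. Every transition changes class, verdicts are issued only from the lower class, and the start state is an upper state that is never re-entered. Number the states $1,\dots,Z$, with the lower class first and the start state last.

*The map.* We work on $[0,\Lambda]$, where $\Lambda=2Z+1$, and rescale to $[0,1]$ when applying Theorem 1. Put

$$\phi_z=\frac{1+o(z)}3,\qquad T_z=[2z-\phi_z,\;2z+1-\phi_z].$$

These intervals are disjoint. The pieces of $f$ are the halves of the $T_z$ and the gaps around them. On the gaps, $f=0$. On half $j\in\{0,1\}$ of $T_z$, we define $f$ according to the action of the machine on $(z,j)$.

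- If it moves to $z'$, then $f$ maps this half onto $T_{z'}$ with slope $2$.
- If it accepts, then $f=0$.
- If it rejects, then $f=\Lambda$.

This map is admissible, with $W=3$. Give the $i$-th piece the level $100i$ if it precedes the intervals of the upper class, and the level $100\rho i$ otherwise. Bids in bands of the two kinds differ by a factor of at least $\rho$.

*The grid.* Take $h=2^{-s}/\Lambda$ and $\delta_0=\eta/(3\Lambda)$. Before rescaling, $h\mathbb Z$ is the lattice $2^{-s}\mathbb Z$. Since $s$ is even, $3$ divides $2^s-1$. Hence the lattice points of $T_z$ are exactly

$$\langle z,r\rangle=2z-\phi_z+(r+\phi_z)2^{-s},\qquad0\le r<2^s.$$

The point $\langle z,r\rangle$ lies in the half named by the leading bit of $r$. Every lattice point is at distance at least $2^{-s}/3$ from every interior breakpoint.

If $(z,r)$ steps to $(z',r')$, then $r'=2r-j2^s+o(z)$, and so

$$\langle z',r'\rangle-f(\langle z,r\rangle)=(o(z)+\phi_{z'}-2\phi_z)2^{-s}=(\phi_z+\phi_{z'}-1)2^{-s}.$$

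This has magnitude at most $2^{-s}/3$. By Theorem 1(c), firm 1 rounds to the correct successor. The same part applies on constant pieces, since $0$ and $\Lambda$ are lattice points.

*The dynamics.* Set $c_{\max}=Y(\langle Z,r\rangle/\Lambda)$, which is a grid point of the form (8). By Theorem 1, one round acts on the lattice points up to $\langle Z,r\rangle$ as follows.

- A configuration with a successor goes to that successor. The cap does not bind, because $T_Z$ is never re-entered.
- An accepting configuration, or a point in a gap, goes to $0$.
- A rejecting configuration goes to $\Lambda$, which the cap cuts back to $\langle Z,r\rangle$.

The point $0$ is fixed, and it corresponds to the Nash equilibrium $(\ell_1,P)$.

By Theorem 1(b), every opening leads to a lattice point. By totality, play then reaches either $0$ or $\langle Z,r\rangle$. If the machine accepts $r$, play therefore always ends at $0$. If it rejects $r$, play from the cap repeats the rejecting computation forever. The class then changes in every round, so the rule is $\rho$-unstable. ∎

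We now state the main result. Turing machines are deterministic and have one tape. The head starts on a blank cell $0$ in a nonaccepting state, and the input $w$ occupies cells $1,\dots,|w|$.

**Theorem 2.** *For every Turing machine $\mathcal T$ and integer $\rho\ge2$, there are a two-firm market, a rational $\delta_0>0$, an integer $\nu\ge2$, and caps $c(w)$ computable in polynomial time from $w\in\{0,1\}^*$, with the following property. For every $N\ge\max(1,|w|)$, the rule*

$$\big(\delta_02^{-\nu N},\;c(w)\big)$$

*is stable if $\mathcal T$ accepts $w$ without leaving cells $0,\dots,N$, and it is $\rho$-unstable otherwise.*

*Proof.* We use a *ring machine*: a finite control that visits $N+1$ cells of $\nu$ bits in cyclic order, and at each visit either rewrites the cell or issues a verdict.

A register machine with $s=\nu N$ simulates it. The state holds the ring control, a buffer of $\nu$ bits, and a count modulo $\nu$. Each step outputs the leading bit of the buffer and shifts the register's leading bit into the buffer. After every $\nu$ steps, the buffer holds the next cell, and the visit is carried out. In the start state, cell $0$ has just been visited. If the ring machine halts from every configuration, then the register machine is total for $s$.

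It remains to design a ring machine that does not depend on $N$, simulates $\mathcal T$, and always halts.

*Simulation.* We use the standard computation table of $\mathcal T$ [14]. Each row lists cells $0,\dots,N$, with the scanned cell annotated by the state, followed by a separator $\#$. A head that leaves these cells disappears, and a halted row is repeated. Let $\Gamma$ be the resulting alphabet.

Concatenate the rows into $a_1,a_2,\dots$, and put $a_{-1}=a_0=\#$. There is a local rule $\Phi$, independent of $N$, such that

$$a_{k+N+1}=\Phi(a_{k-2},a_{k-1},a_k)\qquad(k\ge1).$$

Each ring cell holds a symbol of $\Gamma$, and initially these symbols are $a_1,\dots,a_{N+1}$. The control remembers the last two symbols read. At its $k$-th visit, it reads $a_k$ and replaces it by $a_{k+N+1}$. It accepts when it reads an accepting state.

*Halting.* Each cell also holds a permanent mark bit, a tag bit, and a digit in base $2|\Gamma|$. The control holds a tag bit and a carry bit. Initially only cell $0$ is marked, and all tags, digits and the carry are $0$. An invalid cell code causes rejection. Before updating the symbol, each visit performs three steps.

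1. If the cell is marked, reject if the carry is $1$. Otherwise, at a marked cell, set the carry to $1$ and flip the control's tag.
2. Reject if the cell's tag equals the control's tag. Otherwise, copy the control's tag into the cell.
3. Add the carry to the digit and update the carry.

Consider an arbitrary configuration. If no cell is marked, the control's tag never changes, so a second visit to a cell rejects. If some cell is marked, the digits from it up to the next marked cell form a counter. This counter increases in every lap until it overflows and causes rejection. So the machine always halts.

From the initial configuration, step 2 never rejects, and step 1 rejects only after $(2|\Gamma|)^{N+1}$ laps. An accepting computation within cells $0,\dots,N$ has at most $|\Gamma|^{N+1}$ rows, which are read within $2|\Gamma|^{N+1}$ laps. Hence the ring machine accepts exactly when $\mathcal T$ accepts within these cells.

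*The cap.* Choose $\nu$ even, let every cell code begin with $0$, and give the initial blank cell the code $0101\cdots01$. Then $\phi=1/3$ in (8). The initial register is the code of $w$ followed by copies of $01$. Appending $01$ to a register leaves $(r+\frac13)2^{-s}$ unchanged, because

$$\big(4r+1+\tfrac13\big)2^{-s-2}=\big(r+\tfrac13\big)2^{-s}.$$

So the cap in (8) depends on $w$ but not on $N$. Lemma 8 completes the proof. ∎

**Corollary 1.** *For every integer $\rho\ge2$, there is one fixed two-firm market, with constants $\delta_0$ and $\nu$, for which the following hold.*

*(a) Given a rule written in binary, it is PSPACE-hard to distinguish stable rules from $\rho$-unstable ones. If the operator's choice among optimal dispatches is computable in polynomial space, then deciding stability is PSPACE-complete.*

*(b) No algorithm decides, given a rational cap $c$, whether $(\delta_02^{-\nu N},c)$ is a stable rule for all sufficiently large $N$. This remains true under the promise that it is otherwise $\rho$-unstable for all sufficiently large $N$.*

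*Proof.* Let $\mathcal T$ use its first input bit to choose between a polynomial-space decider for quantified Boolean formulas and a universal machine [14]. Apply Theorem 2.

For hardness in (a), take $N$ to be the decider's space bound. The rule then has polynomial length. For membership, best responses can be found by enumerating the grid. Play either converges or repeats within $c_{\max}/\delta+1$ rounds, so every opening can be checked with counters of polynomial length.

For (b), the universal machine accepts an input exactly when it accepts within cells $0,\dots,N$ for all large $N$. Acceptance by a universal machine is undecidable. ∎

These results are consistent with the instability theorem of [1]. In our markets, either firm alone can absorb the surplus, so the hypothesis of that theorem fails. The instability comes from arbitrage over many peaks. Note also that the equilibrium $(\ell_1,P)$ exists under all the rules of Theorem 2. What is hard to predict is whether the firms reach it.

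## IV. Examples

### A. Stable and Unstable Caps Can Alternate

Let $\mathcal T$ scan its input and accept if the last bit is $1$. Choose the cell code of the input symbol $0$ to be smaller than that of $1$. By (8), the caps $c(w)$ with $|w|=k$ then increase in the lexicographic order of $w$.

Take $N=k+1$. By Theorem 2, these $2^k$ caps are alternately $\rho$-unstable and stable, at one common increment. The market does not depend on $k$. So even in a single market, there is no bound, uniform in the increment, on how often lowering the cap destroys stability.

### B. Bids That Behave Like Coin Tosses

Divide $[0,1]$ into four quarters, and halve each one. Map the left half of each quarter onto a different quarter in $[0,\frac12]$. Map the right half onto a different quarter in $[\frac12,1]$. Use slope $2$ throughout, so that the map is admissible. Take $\ell_i=100i$ for $i\le4$, and $\ell_i=100\rho i$ for $i\ge5$.

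Allow continuous bids with $c_{\max}=P+\eta$, and let firm 2 open at $Y(v_0)$, with $v_0$ uniform on $[0,1]$. Almost surely no breakpoint is ever hit, so Theorem 1(a) gives $v_{k+1}=f(v_k)$.

Given the pieces visited earlier and its current quarter, $v_k$ is uniform on that quarter. The half that contains it is therefore an independent fair choice, and this choice decides whether $v_{k+1}<\frac12$. Hence firm 1 bids at most $401$ or at least $500\rho$ according to independent fair coin tosses. In particular, play almost surely neither converges nor enters a loop.

### C. The Dependence on the Grid Size

Running the best responses from a given opening takes at most $c_{\max}/\delta+1$ rounds to converge or repeat. The strong exponential time hypothesis [15] implies that, for every $\epsilon>0$, satisfiability of formulas in conjunctive normal form with $N$ variables cannot be decided in time $2^{(1-\epsilon)N}$ times a polynomial in the formula size.

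**Corollary 2.** *Assume this hypothesis, and let the market be part of the input. Then for no $\epsilon>0$ can stability be decided in time $(c_{\max}/\delta)^{1-\epsilon}$ times a polynomial in the input length.*

*Proof.* Pad a formula so that it has $s+1$ variables, with $s\ge2$ even. Store an assignment, initially zero, on a ring of $s+1$ one-bit cells. A control of polynomial size tracks the position and checks one clause per lap. It accepts if all clauses hold. Otherwise it increments the assignment in one more lap, and it rejects on overflow.

This machine halts from every configuration, and from its initial configuration it accepts exactly when the formula is satisfiable. Convert it to a register machine as in the proof of Theorem 2. Lemma 8 gives a market of polynomial size in which $c_{\max}/\delta$ is $2^s$ times a polynomial. ∎

## V. Conclusion

We examined how far the stability analysis of [1] can be extended to general net loads. Already with two firms and one fixed net load, convergence is PSPACE-hard to predict from the cap and the bid increment. Convergence for all sufficiently small increments in a fixed geometric sequence is undecidable. The effect of the cap can also be highly non-monotone. An exact and efficient stability test must therefore restrict the model, unless P = PSPACE.

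Several questions remain open. Our horizon is constant but very large, and we do not know the smallest number of peaks for which hardness holds. The construction also uses finely tuned loads, so it would be useful to learn whether random perturbations of the load make stability easier to predict. Finally, our results concern myopic best responses, and other adjustment processes may behave differently.

## References

[1] A. Navon, J. Belikov, A. Orda, and Y. Levron, "On the stability of strategic energy storage operation in wholesale electricity markets (extended version)," arXiv:2402.02428, 2024.

[2] J. Cruise, L. Flatley, and S. Zachary, "Impact of storage competition on energy markets," *Eur. J. Oper. Res.*, vol. 269, 2018.

[3] J. Anunrojwong, S. R. Balseiro, O. Besbes, and B. Xu, "Battery operations in electricity markets: Strategic behavior and distortions," arXiv:2406.18685, 2024.

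[4] Z. Jiang, X. Nie, and S. Skoulakis, "The welfare gap of strategic storage: Universal bounds and price non-linearity," arXiv:2602.19660, 2026.

[5] F. Y. Edgeworth, "The pure theory of monopoly," in *Papers Relating to Political Economy*, vol. 1. Macmillan, 1925.

[6] J. A. Taylor, J. L. Mathieu, D. S. Callaway, and K. Poolla, "Price and capacity competition in balancing markets with energy storage," arXiv:1503.06851, 2015.

[7] D. Rand, "Exotic phenomena in games and duopoly models," *J. Math. Econ.*, vol. 5, 1978.

[8] A. Fabrikant and C. H. Papadimitriou, "The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond," in *Proc. SODA*, 2008.

[9] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[10] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theor. Comput. Sci.*, vol. 132, 1994.

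[11] H. Bazille, O. Bournez, W. Gomaa, and A. Pouly, "On the complexity of bounded time and precision reachability for piecewise affine systems," arXiv:1601.05353, 2016.

[12] D. Eppstein, "The complexity of iterated reversible computation," arXiv:2112.11607, 2021.

[13] C. Baier *et al.*, "Reachability in dynamical systems with rounding," arXiv:2009.13353, 2020.

[14] C. H. Papadimitriou, *Computational Complexity*. Addison-Wesley, 1994.

[15] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.
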